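\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\rank}{rank}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\sU}{{\mathsf U}}
\newcommand{\sV}{{\mathsf V}}
\newcommand{\sW}{{\mathsf W}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\Mc}{M_{\mathrm{cut}}}

\begin{document}

\title{The bandwidth of node repair on trees\\ for optimal linear regenerating codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact-repair regenerating codes whose nodes are placed on a graph. The repair data travels to the failed node along a tree and may be processed on the way. At the interior points of the storage-bandwidth tradeoff, Patra and Barg left a gap between the lower and upper bounds on the cost of such repair. We close this gap for linear codes on the optimal linear tradeoff curve, for all $n>d\ge k\ge2$.

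At the $m$th corner of the curve, with node size $l$ and per-helper bandwidth $\beta$, an edge that serves $e$ helpers needs exactly $e\beta$ symbols if $e\le d-k+1$ and $l-\binom{d-e}{m}$ symbols otherwise. Between corners these values interpolate linearly. They apply to every set of helpers if $n\ge d+k$ or if the code is a Moulin or determinant code, and to the average over the sets in general. We also prove a stability version for linear codes off the curve. Finally, for $d=k$ we find the whole tradeoff between storage and average bandwidth on any tree, within the class of linear partial-sum procedures whose repair equations do not depend on the tree.
\end{abstract}

\section{Introduction}

In a distributed storage system, a file of $M$ symbols is encoded across $n$ nodes that hold $l$ symbols each. Let $2\le k\le d<n$. An exact-repair \emph{regenerating code} with parameters $(n,k,d,\beta,l,M)$ is an encoding that supports two operations:
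\begin{itemize}
\item (\emph{Data retrieval}) The contents of any $k$ nodes determine the file.
\item (\emph{Repair}) The contents of any node can be reproduced from any $d$ other nodes, called helpers, each of which supplies $\beta$ symbols.
\end{itemize}
Dimakis et al.~\cite{Dimakis10} showed that the parameters obey the cutset bound
\begin{equation}\label{eq:cut}
M\le \Mc:=\sum_{i=0}^{k-1}\min\{l,(d-i)\beta\}.
\end{equation}
Throughout the paper we write $r=d-k+1$. The two ends of the curve defined by \eqref{eq:cut} are the minimum storage (MSR) point $l=r\beta$ and the minimum bandwidth (MBR) point $l=d\beta$. Between them, exact repair generally cannot attain \eqref{eq:cut} \cite{Shah12,Tian14}.

The best constructions for the interior points are determinant codes \cite{Elyasi16,Elyasi19} when $d=k$, and cascade codes \cite{Elyasi20} and Moulin codes \cite{Duursma21} in general. These codes are linear. For each \emph{mode} $m=1,\dots,k$ and each field with at least $n$ elements, there is a Moulin code \cite[Thm.~2]{Duursma21} with
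\begin{equation}\label{eq:modes}
l_m=\sum_{i=0}^m(d-k)^{m-i}\binom ki,\quad
\beta_m=\sum_{i=1}^m(d-k)^{m-i}\binom{k-1}{i-1},\quad
M_m=kl_m-\binom k{m+1}.
\end{equation}
Mode $1$ gives the MBR point and mode $k$ the MSR point. For $d=k$, space sharing between these points was shown to be optimal among linear codes in \cite{Prakash15,Duursma19} and among all codes in \cite{Tian26a}. Recently Tian \cite{Tian26b} proved that it is optimal among linear codes for all $n,k,d$. Accordingly, we call a linear code \emph{optimal} if
\begin{equation}\label{eq:opt}
(l,\beta,M)=w\,(l_m,\beta_m,M_m)+w'(l_{m+1},\beta_{m+1},M_{m+1})
\end{equation}
for some $1\le m\le k-1$ and real $w,w'\ge0$.

Patra and Barg \cite{PB1,PB2,PB3} studied regenerating codes whose nodes are the vertices of a graph. The helper data moves to the failed node along a tree, and every symbol sent over an edge is counted. A vertex may combine the data it receives before passing it on, which they call \emph{intermediate processing} (IP). The basic quantity is therefore the number of symbols that must leave a subtree of $e$ helpers. At the MSR point it was found in \cite{PB1}. For the other points, the lower bound for $e\ge r$ is
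\begin{equation}\label{eq:old}
r\beta-(\Mc-M);
\end{equation}
see \cite[Lemma II.2]{PB2}, whose proof takes $M=\Mc$, and \cite[Cor.~III.2]{PB3} for this form. A second lower bound, $el/d$, is stated in \cite[Cor.~II.4]{PB2}. The known IP procedures send $\min\{e\beta,l\}$ symbols; they were given for Moulin, determinant and cascade codes in \cite{PB2} and for all linear codes in \cite{PB3}. It was left open in \cite{PB2} whether the gap is due to the bounds or to the procedures.

We show that both can be improved, and we find the exact answer for optimal linear codes. At the corner point of mode $m$ it is
\begin{equation}\label{eq:corner}
e\beta\quad(e\le r),\qquad l-\binom{d-e}{m}\quad(e\ge r).
\end{equation}
The formula holds for every set of helpers when $n\ge d+k$, and for Moulin and determinant codes of any length. For an arbitrary optimal code of smaller length it holds on average over the sets, and an example shows that the averaging cannot always be removed. The lower bound allows nonlinear processing at the vertices, and one linear procedure attains it on all edges of the tree at once. The difference from the earlier results can be large. For $d=k=m^2$ and $e=m$, the lower bounds above give at most $l/m$ and the earlier procedures send $l$ symbols, while \eqref{eq:corner} is $(1-\exp(-1)+o(1))\,l$ as $m\to\infty$.

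Our proof builds on Tian's converse \cite{Tian26b}. The Vandermonde ranks used below come from that paper, as do the deletion and ordered repair inequalities for them. We apply these inequalities to the parity checks of the code, and show that if they are nearly tight for sets of $k$ nodes, then the ranks are nearly determined for all smaller sets. One further inequality then produces many parity checks of small support, and these checks govern the cost of IP repair. As a by-product we obtain the joint entropy of any number of nodes of an optimal code, with the same proviso about averaging. For determinant codes this entropy already underlies the secure codes of \cite{Elmahdy22}.

The paper is organized as follows. Sec.~\ref{sec:bounds} describes the model, strengthens \eqref{eq:old} for arbitrary codes, and states the main result, Theorem~\ref{thm:main}, along with a stability version for all linear codes. The stability version is proved in Sec.~\ref{sec:checks} and the main result in Sec.~\ref{sec:optimal}. In Sec.~\ref{sec:tree} we take $d=k$, drop the assumption \eqref{eq:opt}, and find the storage-bandwidth tradeoff on any tree for a restricted class of linear procedures. Sec.~\ref{sec:retrieval} deals with data retrieval.

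\section{Bounds on the Repair Bandwidth}\label{sec:bounds}

Let $F$ be a finite field, and measure entropy in symbols of $F$. The file is uniform on $F^M$, and node $i$ stores a function $W_i\in F^l$ of it. When node $f$ is repaired from a set $D$ of $d$ helpers, helper $h$ computes a function $S_h^f\in F^\beta$ of $W_h$, which may depend on $D$. We write $W_A=(W_i)_{i\in A}$ and $S_A^f=(S_h^f)_{h\in A}$. The code is \emph{linear} if all the functions $W_i$ and $S_h^f$ are $F$-linear.

A \emph{repair tree} is a tree in the network with vertex set $D\cup\{f\}$ and root $f$. Let $D^*(v)$ consist of $v$ and its descendants. Each helper $v$ sends to its parent an arbitrary function of $S_v^f$ and of the messages of its children, and the root must recover $W_f$. The \emph{repair bandwidth} is the total number of symbols sent. With $E=D^*(v)$, the message leaving $v$ is a function $R_E^f$ of $S_E^f$ such that
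\begin{equation}\label{eq:R}
H(W_f\mid R_E^f,S^f_{D\setminus E})=0 .
\end{equation}
For any $E\subseteq D$, let $\gamma(f,D,E)$ be the minimum of $H(R_E^f)$ over all functions of $S_E^f$ that satisfy \eqref{eq:R}. Thus the edge above $v$ carries at least $\gamma(f,D,D^*(v))$ symbols. We always write $e=|E|$.

\subsection{A lower bound for arbitrary codes}

\begin{lemma}\label{lem:cond}
For every $A\subseteq D\setminus E$,
\[
\gamma(f,D,E)\ge H(W_f\mid W_A)-(d-e-|A|)\beta .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:R}, $W_f$ is determined by $W_A$, $R_E^f$, and the messages $S_h^f$ of the $d-e-|A|$ helpers outside $A\cup E$.
\end{proof}

The case $E=\emptyset$ gives the inequality $H(W_i\mid W_A)\le\min\{l,(d-|A|)\beta\}$ of \cite{Shah12}. Our first bound strengthens \eqref{eq:old} and does not need linearity.

\begin{proposition}\label{prop:all}
Every exact-repair regenerating code with $l\ge r\beta$ satisfies
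\[
\gamma(f,D,E)\ge\min\{e\beta,l\}-(\Mc-M)\qquad\text{for all }f,D,E .
\]
\end{proposition}
\begin{proof}
Choose $A\subseteq D\setminus E$ of size $\min\{d-e,k-1\}$. List $k$ distinct nodes, beginning with $A$ and then $f$, and expand their entropy $M$ by the chain rule. Bounding all terms except that of $f$ by the inequality just quoted, we get
\[
H(W_f\mid W_A)\ge\min\{l,(d-|A|)\beta\}-(\Mc-M).
\]
Now apply Lemma~\ref{lem:cond}, noting that $d-|A|=\max\{e,r\}$.
\end{proof}

\subsection{IP repair for linear codes}

In a linear code $W_f$ is a linear function of $S_D^f$. For each pair $(f,D)$ we can therefore fix a \emph{repair equation}
\begin{equation}\label{eq:repair}
W_f=\sum_{h\in D}U_{fh}W_h ,
\end{equation}
where $U_{fh}$ is an $l\times l$ matrix of rank at most $\beta$ and $U_{fh}W_h$ is a function of $S_h^f$. Define
\[
y(f,D,E)=\rank\,[\,U_{fh}\,]_{h\in E},
\]
the dimension of the sum of the column spaces of these matrices. The procedure of \cite[Thm.~III.4]{PB3} forwards the partial sums of \eqref{eq:repair} as vectors of length $l$. We send the same sums in compressed form, and call this the \emph{partial-sum procedure}.

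\begin{lemma}\label{lem:IP}
On every repair tree, node $f$ can be repaired by sending $y(f,D,D^*(v))$ symbols from each helper $v$ to its parent. Moreover, $\gamma(f,D,E)\le y(f,D,E)\le\min\{e\beta,l\}$ for all $E\subseteq D$.
\end{lemma}
\begin{proof}
The vector $R_E^f=\sum_{h\in E}U_{fh}W_h$ satisfies \eqref{eq:R}. It lies in a subspace of dimension $y(f,D,E)$ that does not depend on the file. Vertex $v$ adds $U_{fv}W_v$ to the sums received from its children and sends the coordinates of the result in a fixed basis of this subspace. The root adds the sums it receives. The upper bound on $y$ is clear.
\end{proof}

\subsection{Matching bounds for linear codes}

From \eqref{eq:modes} and Pascal's rule,
\begin{equation}\label{eq:ident}
l_m-r\beta_m=\binom{k-1}m,\qquad kl_m-M_m=\binom k{m+1}.
\end{equation}
Hence the weights in \eqref{eq:opt} satisfy
\begin{equation}\label{eq:w}
l-r\beta=w\binom{k-1}m+w'\binom{k-1}{m+1},\qquad
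kl-M=w\binom k{m+1}+w'\binom k{m+2}.
\end{equation}
Given $m,w,w'$ that satisfy \eqref{eq:w}, put
\begin{equation}\label{eq:Gamma}
\Gamma(e)=\begin{cases}
e\beta,&1\le e\le r,\\[2pt]
l-w\binom{d-e}m-w'\binom{d-e}{m+1},&r\le e\le d .
\end{cases}
\end{equation}
The two lines agree at $e=r$. For a set $N$ of $d+1$ nodes, let $\bar\gamma_N(e)$ and $\bar y_N(e)$ be the averages of $\gamma$ and $y$ over the triples $(f,D,E)$ with $D\cup\{f\}=N$ and $|E|=e$.

\begin{theorem}\label{thm:main}
Consider a linear code with parameters of the form \eqref{eq:opt}.
\begin{enumerate}
\item[(a)] $\gamma(f,D,E)=y(f,D,E)$ for all $f,D,E$. Thus the partial-sum procedure is optimal on every edge of every repair tree.
\item[(b)] $\bar\gamma_N(e)=\Gamma(e)$ for every $N$ and $1\le e\le d$.
\item[(c)] If $n\ge d+k$, or if the code is a direct sum of Moulin codes of modes $m$ and $m+1$, then $\gamma(f,D,E)=\Gamma(|E|)$ for all $f,D$ and nonempty $E$.
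\end{enumerate}
\end{theorem}

Summing over the edges gives the following.

\begin{corollary}\label{cor:tree}
In the cases of Theorem~\ref{thm:main}(c), the minimum repair bandwidth on any repair tree is $\sum_{v\in D}\Gamma(|D^*(v)|)$. For any optimal linear code, this sum is the average of the minimum repair bandwidth over all assignments of distinct nodes to the vertices of the tree.
\end{corollary}

The main step is an estimate that holds for every linear code. If $m\le k-2$, then \eqref{eq:w} has a unique real solution $(w,w')$ for any $l,\beta,M$, because its two columns are proportional to $(m+1,k)$ and $(m+2,k)$.

\begin{theorem}\label{thm:stab}
Consider any linear code and let $1\le m\le k-2$. Define $w,w'$ by \eqref{eq:w}, and put $\delta=\beta-w\beta_m-w'\beta_{m+1}$. Then $\delta\ge0$, and for every $N$ and $1\le e\le d$,
\[
\Gamma(e)-k^4\delta\le\bar\gamma_N(e)\le\bar y_N(e)\le\Gamma(e)+k^3\delta .
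\]
\end{theorem}

The number $\delta$ vanishes on the segment \eqref{eq:opt}, and the inequality $\delta\ge0$ is the converse of \cite[Thm.~1]{Tian26b} for this segment. The new part is the displayed estimate. Its constants do not depend on $n$, $d$ or $F$. We have not optimized them, and the estimate is informative only near the curve.

\section{Parity Checks of Linear Regenerating Codes}\label{sec:checks}

In this section we prove Theorem~\ref{thm:stab}. Fix a linear code and a set $N$ of $d+1$ nodes, and repair each $f\in N$ from $N\setminus\{f\}$. Choose distinct elements $a_f$, $f\in N$, of the field. If $F$ is too small, we take the subspaces below over an extension field. This does not change the numbers $H(W_A)$ and $y(f,D,E)$, since they are ranks of matrices.

\subsection{Linear-algebraic tools}

Let $\cX=(X_f)$ be a family of subspaces of a finite-dimensional space $X$, indexed by nodes. For a set $A$ of indices and $t\ge0$, define
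\[
\cN_t(\cX,A)=\Big\{(x_f)\in\bigoplus_{f\in A}X_f:\ \sum_{f\in A}a_f^{\,i}x_f=0\ \text{ for }0\le i<t\Big\},
\]
and let $\nu_t(\cX,A)$ be its dimension. Then $\nu_0=\sum_{f\in A}\dim X_f$ and $\nu_0-\nu_1=\dim\sum_{f\in A}X_f$. The sequence $\nu_t$ is nonincreasing, and it vanishes for $t\ge|A|$ because Vandermonde matrices are invertible. For a linear map $\pi$ on $X$ we write $\pi\cX=(\pi X_f)$.

The difference $\nu_0-\nu_t$ is the Vandermonde rank of \cite{Tian26b}. Part (b) of the next lemma is the deletion inequality \cite[Lemma 3]{Tian26b}, and part (c) is the ordered repair step in the proof of \cite[Prop.~1]{Tian26b}. We give proofs for completeness.

\begin{lemma}\label{lem:tools}
Write $\nu_t(A)=\nu_t(\cX,A)$.
\begin{enumerate}
\item[(a)] The sequence $\nu_t(A)$ is convex in $t$. In particular, $\nu_0(A)\ge(t+1)\nu_t(A)-t\nu_{t+1}(A)$.
\item[(b)] $\sum_{h\in A}\big(\nu_t(A)-\nu_t(A\setminus\{h\})\big)\ge(t+1)\nu_t(A)-t\nu_{t+1}(A)$.
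\item[(c)] If $h\notin A$ and $\pi:X\to Y$ is injective on $X_h$, then for $t\ge1$
\[
\nu_t(A\cup\{h\})-\nu_t(A)\le\nu_{t-1}(\pi\cX,A)-\nu_t(\pi\cX,A).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z_t$ be the image of $\cN_t$ under $(x_f)\mapsto\sum_fa_f^{\,t}x_f$. The kernel is $\cN_{t+1}$, so $\dim Z_t=\nu_t-\nu_{t+1}$. If $(x_f)\in\cN_{t+1}$, then $(a_fx_f)\in\cN_t$. Hence $Z_{t+1}\subseteq Z_t$.

(b) Let $X_h'\subseteq X_h$ be the projection of $\cN_t(\cX,A)$ on coordinate $h$. The kernel of this projection is $\cN_t(\cX,A\setminus\{h\})$, so the left side of (b) equals $\sum_h\dim X_h'$. The family $(X_h')$ has the same spaces $\cN_t$ and $\cN_{t+1}$ as $\cX$. Apply (a) to this family.

(c) Define a family $\cY$ by $Y_f=\pi X_f$ for $f\in A$ and $Y_h=Y$. Applied to each coordinate, $\pi$ sends $\cN_t(\cX,A\cup\{h\})$ into $\cN_t(\cY,A\cup\{h\})$, and it is injective on coordinate $h$. Comparing the projections on that coordinate, we get
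\[
\nu_t(A\cup\{h\})-\nu_t(A)\le\nu_t(\cY,A\cup\{h\})-\nu_t(\cY,A).
\]
Write the conditions that define $\cN_t(\cY,A\cup\{h\})$ using the polynomials $1$ and $(z-a_h)z^i$, $0\le i<t-1$, in place of the powers of $z$. The first condition merely determines the coordinate $y_h$. The others say that $((a_f-a_h)y_f)_{f\in A}\in\cN_{t-1}(\cY,A)$. Hence $\nu_t(\cY,A\cup\{h\})=\nu_{t-1}(\cY,A)$.
\end{proof}

\subsection{Inequalities for the repair equations}

As in \cite{Prakash15}, we collect the repair equations in a block matrix $\sH=(\sH_{fh})_{f,h\in N}$, where $\sH_{ff}=I_l$ and $\sH_{fh}=-U_{fh}$ for $h\ne f$. Its rows are parity checks of the code restricted to $N$. Let $P_f$ be the row space of block row $f$, let $\cP=(P_f)_{f\in N}$, and let $\pi_h$ be the projection of $(F^l)^N$ on block $h$. Then $\dim P_f=l$, the map $\pi_f$ is injective on $P_f$, and $\dim\pi_hP_f\le\beta$ for $h\ne f$.

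Let $Q_A$ be the space of all parity checks supported on the blocks in $A\subseteq N$. We have
\begin{equation}\label{eq:Q}
\dim Q_A=|A|\,l-H(W_A),\qquad y(f,N\setminus\{f\},E)=l-\dim(P_f\cap Q_{N\setminus E}).
\end{equation}
For the second equality, note that the combination of block row $f$ with coefficient vector $\lambda$ vanishes on $E$ exactly when $\lambda U_{fh}=0$ for all $h\in E$.

Let $A$ be a uniformly random $j$-subset of $N$, and let $f\in A$ and $h\in N\setminus A$ be uniformly random nodes. Define
\[
p_t(j)=\mathbb E\,\nu_t(\cP,A),\qquad s_t(j)=\mathbb E\,\nu_t(\pi_h\cP,A),\qquad\theta(j)=\mathbb E\dim(P_f\cap Q_A).
\]
Here $j\le d+1$, and $j\le d$ in the case of $s_t(j)$. Note that $s_0(j)\le j\beta$.

\begin{lemma}\label{lem:system}
The following inequalities hold whenever their terms are defined:
\begin{align}
p_t(j+1)-p_t(j)&\le s_{t-1}(j)-s_t(j),\label{eq:A}\\
j\,u_t(j-1)&\le(j-1-t)\,u_t(j)+t\,u_{t+1}(j)\qquad(u=p\text{ or }u=s),\label{eq:B}\\
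p_t(k)&\ge k(l-r\beta)-t(kl-M)+r\,s_t(k),\label{eq:C}\\
j\,\theta(j)&\ge(t+1)\big(p_t(j)-(d+1-j)s_t(j)\big)-t\,p_{t+1}(j).\label{eq:D}
\end{align}
\end{lemma}

The first three are versions of the steps of \cite[Sec.~5.1]{Tian26b}. The last one relates the nullities to checks of small support.

\begin{proof}
Inequalities \eqref{eq:A} and \eqref{eq:B} are the averages of parts (c) and (b) of Lemma~\ref{lem:tools}.

For \eqref{eq:C}, let $K\subset N$ have size $k$, so that $|N\setminus K|=r$. Let $L$ be the space of all $(x_f)\in\bigoplus_{f\in K}P_f$ such that $(\pi_hx_f)_{f\in K}\in\cN_t(\pi_h\cP,K)$ for every $h\in N\setminus K$. Then
\[
\dim L\ge kl-\sum_{h\in N\setminus K}\big(k\beta-\nu_t(\pi_h\cP,K)\big).
\]
On $L$, each of the $t$ sums $\sum_fa_f^{\,i}x_f$, $0\le i<t$, takes values in $Q_K$, which has dimension $kl-M$. Hence $\nu_t(\cP,K)\ge\dim L-t(kl-M)$. Average over $K$.

For \eqref{eq:D}, let $|A|=j$ and consider the family $\cP'=(P_f\cap Q_A)_{f\in A}$. The space $\cN_t(\cP',A)$ is the kernel of the map
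\[
\cN_t(\cP,A)\longrightarrow\bigoplus_{h\in N\setminus A}\cN_t(\pi_h\cP,A)
\]
induced by the projections $\pi_h$. Therefore
\[
\nu_t(\cP',A)\ge\nu_t(\cP,A)-\sum_{h\in N\setminus A}\nu_t(\pi_h\cP,A).
\]
Also $\nu_{t+1}(\cP',A)\le\nu_{t+1}(\cP,A)$. Substitute these two bounds in Lemma~\ref{lem:tools}(a) for $\cP'$, and average over $A$.
\end{proof}

\subsection{A reference solution}

Next we write down solutions of this system that correspond to the corner points. They serve only as numbers to compare with, so we do not need to know that a code realizes them. Write $z_+=\max\{z,0\}$, and for $0\le j\le k$ define the power series
\[
B_{t,j}(x)=\sum_i(i-t)_+\binom jix^i,\qquad G_j(x)=\frac{(1+x)^{k-j}}{1-(r-1)x}.
\]
With $[x^m]$ denoting the coefficient of $x^m$, put
\[
s_t^{(m)}(j)=[x^m]B_{t,j}G_j,\qquad p_t^{(m)}(j)=[x^{m+1}](1+x)B_{t,j}G_j,\qquad\theta^{(m)}(j)=\binom{j-1}m .
\]
The following lemma is checked in the Appendix.

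\begin{lemma}\label{lem:ref}
Let $1\le m\le k$.
\begin{enumerate}
\item[(a)] $s_0^{(m)}(j)=j\beta_m$. Also $s_t^{(m)}(j)=0$ for $t\ge\min\{m,j\}$, and $p_t^{(m)}(j)=0$ for $t\ge\min\{m+1,j\}$.
\item[(b)] Let $(l,\beta,M)=(l_m,\beta_m,M_m)$. For set sizes at most $k$, these numbers give equality in \eqref{eq:A} and \eqref{eq:B} for all $t$, in \eqref{eq:C} for $t\le m+1$, and in \eqref{eq:D} for $t\in\{m-1,m\}$.
\end{enumerate}
\end{lemma}

\subsection{Checks of small support}

Let $m,w,w',\delta$ be as in Theorem~\ref{thm:stab}. For $u=p,s,\theta$ denote the deviation from the reference solution by
\[
\tilde u=u-w\,u^{(m)}-w'u^{(m+1)}.
\]

\begin{proposition}\label{prop:short}
We have $\delta\ge0$, and $\tilde\theta(j)\ge-k^3\delta$ for $1\le j\le k$.
\end{proposition}
\begin{proof}
Subtract the equalities of Lemma~\ref{lem:ref} from the inequalities of Lemma~\ref{lem:system}; the signs of $w$ and $w'$ do not matter here. The deviations satisfy \eqref{eq:A} and \eqref{eq:B}, and they satisfy \eqref{eq:D} for $t=m$. By \eqref{eq:w}, inequality \eqref{eq:C} becomes
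\begin{equation}\label{eq:Ct}
\tilde p_t(k)\ge r\,\tilde s_t(k),\qquad0\le t\le m+1 .
\end{equation}
Lemma~\ref{lem:ref}(a) gives
\begin{equation}\label{eq:bdry}
\tilde s_0(j)\le j\delta,\qquad\tilde s_t(j)=s_t(j)\ \ (t\ge m+1),\qquad\tilde p_t(j)=p_t(j)\ \ (t\ge m+2),
\end{equation}
as well as $\tilde p_t(j)=\tilde s_t(j)=0$ for $t\ge j$. Put $\varepsilon=\binom k2\delta$ and $\sigma(j)=\sum_{t\ge1}\tilde p_t(j)$.

\emph{Step 1: sets of size $k$.} We claim that
\begin{equation}\label{eq:top}
\tilde p_t(k)\ge0\ \text{ and }\ \tilde s_t(k)\ge0\ \text{ for all }t,\qquad\sigma(k)\le\varepsilon .
\end{equation}
By \eqref{eq:A} with $j=k-1$ and \eqref{eq:B} for $\tilde p$ with $j=k$,
\[
k\big(\tilde s_{t-1}(k-1)-\tilde s_t(k-1)\big)\ge(t+1)\tilde p_t(k)-t\,\tilde p_{t+1}(k),\qquad t\ge1 .
\]
Fix $\tau\ge0$ and sum over $t>\tau$. The left side becomes $k\tilde s_\tau(k-1)$, which we bound above by \eqref{eq:B} for $\tilde s$. The result is
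\begin{equation}\label{eq:E}
(k-1-\tau)\,\tilde s_\tau(k)\ge\tau\big(\tilde p_{\tau+1}(k)-\tilde s_{\tau+1}(k)\big)+2\sum_{t>\tau}\tilde p_t(k).
\end{equation}
For $t\ge m+1$ both deviations are nonnegative by \eqref{eq:bdry} and \eqref{eq:Ct}. Suppose that they are nonnegative for all $t>\tau$, where $\tau\le m$. By \eqref{eq:Ct}, the right side of \eqref{eq:E} is nonnegative. Since $\tau\le k-2$, we get $\tilde s_\tau(k)\ge0$, and then $\tilde p_\tau(k)\ge0$ by \eqref{eq:Ct}. This proves nonnegativity by downward induction. For $\tau=0$, \eqref{eq:E} gives $2\sigma(k)\le(k-1)\tilde s_0(k)\le k(k-1)\delta$. This proves \eqref{eq:top}, and in particular $\delta\ge0$.

\emph{Step 2: smaller sets.} We claim that for $1\le j\le k$
\begin{equation}\label{eq:small}
\tilde s_t(j)\le\varepsilon/r\quad(t\ge m),\qquad|\tilde p_t(j)|\le\varepsilon\quad(t\ge1).
\end{equation}
Consider the first bound for $j=k$. For $t=m,m+1$ it follows from \eqref{eq:Ct} and \eqref{eq:top}. For larger $t$ it follows from $\tilde s_t(k)=s_t(k)\le s_{m+1}(k)=\tilde s_{m+1}(k)$. The bound passes from $j$ to $j-1$ by \eqref{eq:B}. Indeed, for $t\le j-1$ the two coefficients on the right of \eqref{eq:B} are nonnegative with sum less than $j$, and for $t\ge j$ we have $\tilde s_t(j-1)=0$.

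For the second bound, write $\sigma(j)=\sigma^+(j)-\sigma^-(j)$, where $\sigma^\pm(j)=\sum_{t\ge1}(\pm\tilde p_t(j))_+$. For $2\le j\le k$ and $1\le t\le j-1$, inequality \eqref{eq:B} remains true when each $\tilde p$ is replaced by its positive part. Summing over these $t$ gives $j\sigma^+(j-1)\le(j-2)\sigma^+(j)$. Together with \eqref{eq:top}, this yields
\[
\sigma^+(j)\le\sigma^+(k)=\sigma(k)\le\varepsilon .
\]
On the other hand, summing \eqref{eq:A} over $t\ge1$ gives $\sigma(j+1)-\sigma(j)\le\tilde s_0(j)\le j\delta$ for $j<k$. Hence $\sigma(j)\ge\sigma(k)-\varepsilon$, and so $\sigma^-(j)=\sigma^+(j)-\sigma(j)\le\varepsilon$. This proves \eqref{eq:small}.

\emph{Step 3: counting the checks.} If $j\le m$, then $\tilde\theta(j)=\theta(j)\ge0$. Let $m+1\le j\le k$. Then $j\ge2$, and $(d+1-j)/r=1+(k-j)/r\le k-1$. By \eqref{eq:D} with $t=m$ and \eqref{eq:small},
\[
j\,\tilde\theta(j)\ge-(m+1)k\varepsilon-m\varepsilon\ge-j(k+1)\varepsilon .
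\]
Finally, $(k+1)\varepsilon\le k^3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For $r\le e\le d$, let $\chi_N(e)$ be the average of $H(W_f\mid W_{D\setminus E})$ over the triples that define $\bar\gamma_N(e)$. By \eqref{eq:Q}, $\bar y_N(e)=l-\theta(d+1-e)$. Lemmas~\ref{lem:cond} and~\ref{lem:IP} and Proposition~\ref{prop:short} now give
\begin{equation}\label{eq:chain}
\chi_N(e)\le\bar\gamma_N(e)\le\bar y_N(e)\le\Gamma(e)+k^3\delta,\qquad r\le e\le d .
\end{equation}
Expand the entropy of a random ordered $k$-tuple of distinct nodes of $N$ by the chain rule. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:sum}
\sum_{e=r}^d\chi_N(e)=M=kl-w\binom k{m+1}-w'\binom k{m+2}=\sum_{e=r}^d\Gamma(e).
\end{equation}
Each sum has $k$ terms. Applying \eqref{eq:chain} to all but one of them, we obtain $\chi_N(e)\ge\Gamma(e)-k^4\delta$. This settles the case $e\ge r$.

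Let $e<r$. Then $\bar y_N(e)\le e\beta=\Gamma(e)$. Averaging Lemma~\ref{lem:cond} over the triples and over the $(k-1)$-subsets $A$ of $D\setminus E$, we get
\[
\bar\gamma_N(e)\ge\chi_N(r)-(r-e)\beta\ge e\beta-k^4\delta .\qedhere
\]
\end{proof}

\section{Intermediate Processing for Optimal Codes}\label{sec:optimal}

In this section we prove Theorem~\ref{thm:main}. The code is linear and satisfies \eqref{eq:opt}.

\subsection{Arbitrary optimal codes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a),(b)]
We first note that \eqref{eq:chain} holds with $\delta=0$. For $m\le k-2$ this was just proved. For $m=k-1$ we have $\Gamma(r)=r\beta$ and $\Gamma(e)=l$ for $e>r$, so it follows from Lemmas~\ref{lem:cond} and~\ref{lem:IP}. The rest of the proof of Theorem~\ref{thm:stab} uses only \eqref{eq:chain} and \eqref{eq:w}. It gives $\bar\gamma_N(e)=\bar y_N(e)=\Gamma(e)$ for all $e$, and $\chi_N(e)=\Gamma(e)$ for $e\ge r$. Since $\gamma\le y$ for each triple, equality of the averages forces $\gamma=y$.
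\end{proof}

The same comparison of averages, applied to the inequalities $\gamma\le e\beta$ and $\gamma\ge H(W_f\mid W_{D\setminus E})$, shows that every triple satisfies
\begin{equation}\label{eq:each}
\gamma(f,D,E)=\begin{cases}e\beta,&e\le r,\\ H(W_f\mid W_{D\setminus E}),&e\ge r.\end{cases}
\end{equation}
By Lemma~\ref{lem:cond}, these values cannot be lowered by replacing the messages $S_h^f$ with other messages of $\beta$ symbols, even if the new ones are nonlinear or depend on the tree.

For $0\le j\le k$ put
\[
\Phi(j)=\sum_{i=0}^{j-1}\Gamma(d-i)=jl-w\binom j{m+1}-w'\binom j{m+2}.
\]
The chain rule and the equality $\chi_N=\Gamma$ give
\begin{equation}\label{eq:avg}
\sum_{A\subseteq N,\ |A|=j}\big(H(W_A)-\Phi(j)\big)=0\qquad\text{for every $N$ and every $j\le k$}.
\end{equation}
In view of \eqref{eq:each}, part (c) of the theorem follows once we show that
\begin{equation}\label{eq:uniform}
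H(W_A)=\Phi(|A|)\qquad\text{for all $A$ with $|A|\le k$}.
\end{equation}
The next two lemmas do this in the two cases of (c).

\subsection{Codes of length $n\ge d+k$}

\begin{lemma}\label{lem:long}
Every optimal linear code with $n\ge d+k$ satisfies \eqref{eq:uniform}.
\end{lemma}
\begin{proof}
For $|A|=k$ both sides equal $M$. Let $j\le k-1$. By Gottlieb's theorem \cite{Gottlieb66}, if $j\le s\le n-j$, then the inclusion matrix of the $j$-subsets and the $s$-subsets of an $n$-set has rank $\binom nj$ over the reals. In other words, a real function on the $j$-subsets that sums to zero inside every $s$-subset is identically zero. Apply this to \eqref{eq:avg} with $s=d+1$.
\end{proof}

The following example shows that part (c) needs some hypothesis beyond optimality.

\begin{example}
Take the layered code \cite{Tian15} built on the Fano plane. The nodes are the seven points, and each line stores an independent codeword of the $[3,2]$ parity code on its three points. Then $k=d=6$ and $(l,\beta,M)=(3,1,14)=\frac15(l_2,\beta_2,M_2)$, so the code is optimal. For $|E|=2$ we have $\gamma(f,D,E)=1$ if $E\cup\{f\}$ is a line, and $\gamma(f,D,E)=2$ otherwise. The average is $9/5=\Gamma(2)$.
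\end{example}

\subsection{Moulin and determinant codes}

We recall the encoding of the Moulin code of mode $m$; in \cite{Duursma21,PB2} its parameter is $s=m+1$. Let $\sV=F^{d-k}$, $\sW=F^k$ and $\sU=\sV\oplus\sW$. Define $\nabla:\sV^{\otimes p}\otimes\Lambda^{q+1}\sW\to\sV^{\otimes p}\otimes\sW\otimes\Lambda^q\sW$ by
\[
\nabla(v\otimes x_0\wedge\dots\wedge x_q)=\sum_{i=0}^q(-1)^i\,v\otimes x_i\otimes(x_0\wedge\dots\wedge\widehat{x_i}\wedge\dots\wedge x_q),
\]
where the hat marks an omitted factor. A file is a linear functional $\phi$ on $\bigoplus_{p=0}^m\sV^{\otimes p}\otimes\sU\otimes\Lambda^{m-p}\sW$ such that, for all $\xi\in\sV^{\otimes p}\otimes\Lambda^{m+1-p}\sW$,
\begin{equation}\label{eq:moulin}
\phi(\nabla\xi)=0\ \ (p=0),\qquad\phi(\nabla\xi)=\phi(\xi)\ \ (1\le p\le m),\qquad\phi(\xi)=0\ \ (p=m+1).
\end{equation}
In $\phi(\xi)$ the last factor $\sV$ is viewed as a subspace of $\sU$. Node $i$ is assigned a vector $u_i\in\sU$ and stores the restriction of $\phi$ to $\bigoplus_p\sV^{\otimes p}\otimes u_i\otimes\Lambda^{m-p}\sW$. Any $d$ of the $u_i$ are independent, and any $k$ are independent modulo $\sV$. For $d=k$ only the first condition in \eqref{eq:moulin} remains, and in coordinates this is the determinant code as described in \cite[Sec.~IV-A]{PB2}.

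\begin{lemma}\label{lem:moulin}
For the Moulin code of mode $m$ and any set $A$ of $j\le k$ nodes, $H(W_A)=jl_m-\binom j{m+1}$. Hence every direct sum of Moulin codes of modes $m$ and $m+1$ satisfies \eqref{eq:uniform}.
\end{lemma}
\begin{proof}
The code is optimal, so by \eqref{eq:avg} it suffices to prove that $H(W_A)\le jl_m-\binom j{m+1}$. The span $\sU'$ of the vectors $u_i$, $i\in A$, meets $\sV$ trivially. Thus $\sU'=\{x+g(x):x\in\sW'\}$ for a $j$-dimensional subspace $\sW'\subseteq\sW$ and a linear map $g:\sW'\to\sV$. The nodes in $A$ store the restriction of $\phi$ to the space
\[
L_A=\bigoplus_{p=0}^m\sV^{\otimes p}\otimes\sU'\otimes\Lambda^{m-p}\sW,\qquad\dim L_A=jl_m .
\]
For $\xi_0\in\Lambda^{m+1}\sW'$, define $\xi_p\in\sV^{\otimes p}\otimes\Lambda^{m+1-p}\sW'$ and $\eta(\xi_0)$ by
\[
\xi_{p+1}=-(1\otimes g\otimes1)\nabla\xi_p\quad(0\le p\le m),\qquad\eta(\xi_0)=\sum_{p=0}^m(\nabla\xi_p-\xi_{p+1}).
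\]
The $p$th summand equals $(1\otimes(1+g)\otimes1)\nabla\xi_p$, so $\eta(\xi_0)\in L_A$. By \eqref{eq:moulin}, the sum $\phi(\eta(\xi_0))$ telescopes to zero for every file $\phi$.

The linear map $\eta$ is injective, because its component with $p=0$ is. Indeed, $1+g$ is injective, and $\nabla$ sends the standard basis of $\Lambda^{m+1}\sW$ to nonzero vectors with disjoint supports. Hence all files vanish on a common subspace of $L_A$ of dimension $\binom j{m+1}$, which gives the required bound. The last claim follows because entropy is additive over direct sums.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{example}\label{ex:run}
Consider the tree used throughout \cite{PB2}, in which the root has two children and each child has two leaves. The minimum bandwidth is $4\Gamma(1)+2\Gamma(3)$.

For the Moulin code with $n=7$, $k=5$, $d=6$, $m=3$ we have $(l,\beta,M)=(26,11,125)$ and $\Gamma(3)=25$. The minimum is $94$, where \cite{PB2} left the range from $88$ to $96$. For the determinant code with $n=7$, $k=d=6$, $m=3$ we have $(l,\beta,M)=(20,10,105)$ and $\Gamma(3)=19$. The minimum is $78$, where \cite{PB2} left the range from $60$ to $80$.
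\end{example}

\section{The Storage-Bandwidth Tradeoff on a Tree for $d=k$}\label{sec:tree}

An optimal code minimizes $\beta$ for given $l$ and $M$, but it need not minimize the bandwidth on a given tree. In this section we take $d=k$ and optimize over all linear codes. In exchange we restrict the repair procedure. It is the partial-sum procedure of Lemma~\ref{lem:IP}, with a repair equation \eqref{eq:repair} that depends on $f$ and $D$ but not on the tree.

For $d=k$ we have $l_m=\binom dm$ and $M_m=m\binom{d+1}{m+1}$. By Theorem~\ref{thm:main}, the determinant code of mode $m$ has
\[
y(f,D,E)=\Gamma_m(e):=\binom dm-\binom{d-e}m .
\]
We show that a single mixture of these codes is at least as good as any given linear code, for all $e$ simultaneously.

\begin{theorem}\label{thm:dom}
For every linear code with $d=k$, every choice of repair equations, and every set $N$ of $d+1$ nodes, there are $w_1,\dots,w_d\ge0$ such that
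\[
l\ge\sum_mw_ml_m,\qquad M\le\sum_mw_mM_m,\qquad\bar y_N(e)\ge\sum_mw_m\Gamma_m(e)\quad(1\le e\le d).
\]
\end{theorem}
\begin{proof}
We use the columns of $\sH$ in place of its rows. Let $V_h$ be the column space of block column $h$. Then $\dim V_h=l$, the map $\pi_h$ is injective on $V_h$, and for $f\ne h$ the space $\pi_fV_h$ is the column space of $U_{fh}$. In this proof, define $p_t(j)$ and $s_t(j)$ using the family $(V_h)$ instead of $\cP$. Inequalities \eqref{eq:A} and \eqref{eq:B} remain valid, since they rely only on Lemma~\ref{lem:tools}. Put $\rho_t(j)=s_0(j)-s_t(j)$, so that $\bar y_N(e)=\rho_1(e)$.

Write $p_t=p_t(d+1)$, and define $w_0,\dots,w_d$ by
\[
\binom{d+1}{m+1}w_m=p_m-2p_{m+1}+p_{m+2}.
\]
These weights are nonnegative by Lemma~\ref{lem:tools}(a). Since $p_t=0$ for $t>d$, we have
\begin{equation}\label{eq:pt}
p_t=\sum_{m=0}^d(m+1-t)_+\binom{d+1}{m+1}w_m .
\end{equation}
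From $p_0=(d+1)l$ we get $l=w_0+\sum_{m\ge1}w_ml_m$. The code restricted to $N$ has dimension $M$ and lies in the kernel of $\sH$. Therefore
\[
M\le(d+1)l-\rank\sH=p_1=\sum_{m\ge1}w_mM_m .
\]

It remains to bound $\rho_1(e)$. Put $\rho_t^*(j)=\sum_{m\ge1}w_m\big(s_0^{(m)}(j)-s_t^{(m)}(j)\big)$. We prove that
\begin{equation}\label{eq:rho}
\rho_t(j)\ge\rho_t^*(j),\qquad1\le t\le j\le d,
\end{equation}
by downward induction on $j$. By \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:pt}, for $i\ge1$ we have
\[
s_{i-1}(d)-s_i(d)\ge p_i-p_i(d)\ge\frac{(i+1)p_i-i\,p_{i+1}}{d+1}=\sum_{m\ge i}\binom dmw_m .
\]
Summing over $i\le t$ gives $\rho_t(d)\ge\sum_m\min\{m,t\}\binom dmw_m$. The right side is $\rho_t^*(d)$, because $G_d=1$ when $d=k$.

For $t=0$, inequality \eqref{eq:B} is an equality. Subtracting the general case from it, we obtain
\[
j\,\rho_t(j-1)\ge(j-1-t)\,\rho_t(j)+t\,\rho_{t+1}(j).
\]
By Lemma~\ref{lem:ref}, $\rho^*$ satisfies this relation with equality. The coefficients are nonnegative for $1\le t\le j-1$, so \eqref{eq:rho} passes from $j$ to $j-1$. Finally,
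\[
s_0^{(m)}(e)-s_1^{(m)}(e)=[x^m]\big((1+x)^e-1\big)(1+x)^{d-e}=\Gamma_m(e),
\]
so the case $t=1$ of \eqref{eq:rho} is the required inequality.
\end{proof}

For a rooted tree $T$ with $d$ non-root vertices, let $b_m(T)=\sum_v\Gamma_m(|D^*(v)|)$, where the sum is over those vertices.

\begin{corollary}\label{cor:lp}
Let $d=k$. For any linear code, the bandwidth of the partial-sum procedure on $T$, averaged over all assignments of distinct nodes to the vertices of $T$, is at least
\[
\min\Big\{\sum_mw_mb_m(T):\ w_m\ge0,\ \sum_mw_ml_m\le l,\ \sum_mw_mM_m\ge M\Big\}.
\]
After $l$ and $M$ are multiplied by a suitable positive integer, a direct sum of determinant codes attains this bound for every assignment.
\end{corollary}
\begin{proof}
Sum the bounds of Theorem~\ref{thm:dom} over the edges of $T$ and average over $N$. The linear program has a rational optimal solution. Clear its denominators and take $w_m$ copies of the code of mode $m$.
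\end{proof}

When $T$ is a star, $b_m(T)=d\beta_m$, and we recover the linear tradeoff of \cite{Prakash15,Duursma19,Elyasi16}. On other trees the best mixture can involve modes that are not adjacent.

\begin{example}
Let $d=k=8$, and let $T$ be a path of six helpers starting at the root, with two leaves attached to its far end. The subtree sizes are $1,1,3,4,\dots,8$. For $m=1,2,3$ the triples $(l_m,M_m,b_m(T))$ are $(8,36,35)$, $(28,168,162)$ and $(56,378,363)$. Six copies of mode $2$ give $(168,1008,972)$. Seven copies of mode $1$ together with two copies of mode $3$ give $(168,1008,971)$.
\end{example}

\section{Data Retrieval for Optimal Codes}\label{sec:retrieval}

Formula \eqref{eq:uniform} also determines the cost of data retrieval, which was found in \cite[Sec.~V]{PB2} for MSR codes and product-matrix MBR codes. In that model a data collector and a set $K$ of $k$ nodes form a connected graph, and all communication uses the edges of this graph. Let $K_i$ be the set of nodes of $K$ within distance $i$ of the collector, so that $K_0=\emptyset$. The argument below is the nearest-first rate allocation known from networked Slepian--Wolf coding \cite{Cristescu05}.

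\begin{proposition}
For a linear code, the minimum number of symbols sent over the edges during data retrieval is $\sum_{i\ge0}\big(M-H(W_{K_i})\big)$. In the cases of Theorem~\ref{thm:main}(c), it equals $\sum_{i\ge0}\big(M-\Phi(|K_i|)\big)$.
\end{proposition}
\begin{proof}
The symbols sent between the vertices at distances $i$ and $i+1$, together with $W_{K_i}$, determine the file. So there are at least $M-H(W_{K_i})$ of them. These edge sets are disjoint for different $i$, which gives the lower bound.

To attain it, scan the stored symbols in order of distance from the collector, and keep each symbol that is linearly independent of those already kept. Send the $M$ kept symbols along shortest paths. Exactly $M-H(W_{K_i})$ of them start outside $K_i$. The last claim follows from \eqref{eq:uniform}.
\end{proof}

\begin{example}
Place the Moulin code of Example~\ref{ex:run} on the same tree and attach the collector to the root. Let $K$ consist of the root, its two children and two leaves. The minimum cost is $125+99+47=271$ symbols, while forwarding the full contents of the five nodes takes $286$.
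\end{example}

\section{Concluding Remarks}

Three questions remain open. First, Theorem~\ref{thm:main} assumes that the storage code is linear. For nonlinear codes we have only Proposition~\ref{prop:all}, which matches the partial-sum procedure when $M=\Mc$ and weakens as $M$ decreases. Second, Theorem~\ref{thm:dom} is limited to $d=k$ and to repair equations that do not depend on the tree. Allowing such dependence leads to the nonuniform downloads studied in \cite{PB3}. Third, we have routed the repair data along a single tree. On a graph with cycles, different parts of the failed node could use different trees, and we do not know the minimum bandwidth in that setting.

\appendix[Proof of Lemma~\ref{lem:ref}]

(a) We have $B_{0,j}=jx(1+x)^{j-1}$, so
\[
s_0^{(m)}(j)=j\,[x^{m-1}]\frac{(1+x)^{k-1}}{1-(d-k)x}=j\beta_m .
\]
The polynomial $B_{t,j}$ is divisible by $x^{t+1}$ and is zero for $t\ge j$. This gives the vanishing statements.

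(b) We use the relation $G_j=(1+x)G_{j+1}$.

\emph{Equality in \eqref{eq:A}.} For $t\ge1$, Pascal's rule gives $B_{t,j+1}=B_{t,j}+xB_{t-1,j}$. Hence
\begin{align*}
p_t^{(m)}(j+1)-p_t^{(m)}(j)&=[x^{m+1}]\big(B_{t,j+1}-(1+x)B_{t,j}\big)G_j\\
&=[x^m]\big(B_{t-1,j}-B_{t,j}\big)G_j=s_{t-1}^{(m)}(j)-s_t^{(m)}(j).
\end{align*}

\emph{Equality in \eqref{eq:B}.} It suffices to show that
\[
j(1+x)B_{t,j-1}=(j-1-t)B_{t,j}+tB_{t+1,j}.
\]
For $i\le t$, the coefficient of $x^i$ is zero on both sides. For $i>t$, the coefficients on the left and on the right are
\[
\binom ji\big((j-i)(i-t)+i(i-1-t)\big)\quad\text{and}\quad\binom ji\big((j-1-t)(i-t)+t(i-t-1)\big).
\]
Both equal $\binom ji\big(j(i-t)-i\big)$.

\emph{Equality in \eqref{eq:C}.} Since $(1+x-rx)G_k=1$, for $t\le m+1$ we have
\[
p_t^{(m)}(k)-r\,s_t^{(m)}(k)=[x^{m+1}]B_{t,k}=(m+1-t)\binom k{m+1}=k\binom{k-1}m-t\binom k{m+1}.
\]
By \eqref{eq:ident}, this is $k(l_m-r\beta_m)-t(kl_m-M_m)$.

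\emph{Equality in \eqref{eq:D}.} We have $(1+x)G_j=1+(d+1-j)x+\cdots$. Reading off the lowest terms of $B_{m-1,j}$ and $B_{m,j}$, we find
\[
s_{m-1}^{(m)}(j)=\binom jm,\qquad p_{m-1}^{(m)}(j)=2\binom j{m+1}+(d+1-j)\binom jm,\qquad p_m^{(m)}(j)=\binom j{m+1},
\]
while $s_m^{(m)}(j)=p_{m+1}^{(m)}(j)=0$. For both $t=m-1$ and $t=m$, the right side of \eqref{eq:D} is therefore $(m+1)\binom j{m+1}=j\binom{j-1}m$. \hfill$\square$

\end{document}
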